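# A 4/3 LAW FOR INTERSTAGE INDEPENDENT DISTRIBUTIONALLY ROBUST MULTISTAGE PROGRAMS OF BOUNDED SPAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributionally robust multistage linear programs on finite supports in which nature must keep the stages independent. We assume that each stage's uncertainty set is convex and lies within modified $\chi^2$ distance $\rho^2\le1$ of the nominal probabilities, and that the cost-to-go functions have span at most $H$. The policy of the usual nested model can then lose order $\rho HT$ over $T$ stages. We give an algorithm built on reweighted risk-neutral problems, of the kind solved by stochastic dual dynamic programming (SDDP), whose policy is within $13\rho^{4/3}HT$ of optimal for every horizon. It runs in polynomial time for polyhedral sets and fixed state dimension when $1/\rho$ and the Lipschitz data are polynomially bounded. The exponent is sharp in two senses, even for Wasserstein balls on two-point supports: the duality gap can be of this order, and achieving any larger exponent is NP-hard. For the problem of finding the worst independent process, the corresponding computational threshold is $3/2$.

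**Key words.** distributionally robust optimization, multistage stochastic programming, stochastic dual dynamic programming, interstage independence, hardness of approximation

**AMS subject classifications.** 90C15, 90C39, 90C47, 90C60

## 1. Introduction

A distributionally robust multistage stochastic program (DR-MSP) seeks a policy that performs well under every probability law in a distributional uncertainty set (DUS). Computational work concentrates on the nested model, in which nature picks a new distribution at every node of the scenario tree. That model has a Bellman recursion, so the SDDP algorithm of Pereira and Pinto [10] can be adapted to it. Philpott, de Matos, and Kapelevich [12] do so for the modified $\chi^2$ distance, and Duque and Morton [2] do so for the Wasserstein distance. Zhang and Sun [20] bound the complexity of related methods, and Leclère [8] bounds that of risk-neutral SDDP.

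Duque and Morton [2, section 5.4] point out a mismatch in this approach. The nominal process is interstage independent, but the worst-case process is not, because nature reacts to the state. A modeler who trusts independence and doubts only the estimated probabilities therefore pays to hedge against processes already ruled out. They raise the variant in which nature must respect independence, and they note that their algorithm cannot handle it.

This variant is also called the static formulation. Pichler and Shapiro [13] and Shapiro and Li [15] compare it with the nested one, and Xin and Goldberg [19] study when the two agree in inventory models. Taşkesen et al. [16] solve a linear-quadratic version with Gaussian nominal noise. In general there is no Bellman recursion in the state, and the product measures form a nonconvex set, so the minimax theorem does not apply. For a simulation model with independent inputs and a fixed policy, Lam [7] expands the worst-case value in the radius, and Ghosh and Lam [4] give a locally convergent stochastic gradient method.

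The model is also a robust Markov decision process with a nonrectangular uncertainty set. Such problems are NP-hard in general [6, 18]. Li, Kuhn, and Sutter [9] evaluate policies either in exponential time, or efficiently with an error governed by the degree of nonrectangularity. That quantity is in general of first order in the size of the set. Wang and Si [17] study average rewards when nature commits to one time-invariant kernel. In our model nature may use different probabilities at every stage, so they cannot be learned.

In this paper we determine the order, in the radius, to which the independent model can be solved efficiently and uniformly in the horizon. Suppose that the supports are finite, that each DUS is convex with modified $\chi^2$ radius at most $\rho^2\le 1$, and that the cost-to-go functions have span at most $H$. Robustness then changes the optimal cost by at most $\rho HT/2$. Both the nested and the nominal policy can be suboptimal by a constant fraction of that amount (Proposition 6.1). We prove the following.

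1. A policy that uses $\lceil\rho^{-2/3}\rceil$ risk-neutral solves on each block of stages is within $13\rho^{4/3}HT$ of optimal, in any state dimension. The same quantity bounds the duality gap (Theorem 4.4). With a larger constant, this extends to convex constraints that link the stages (Theorem 5.1).
2. With $\lceil1/\rho\rceil$ risk-neutral solves we find an independent process whose optimal cost is, in expectation, within $37\rho^{3/2}HT$ of the largest possible (Theorem 4.6).
3. Both methods take polynomial time for polyhedral sets and fixed state dimension, if $1/\rho$ and the Lipschitz data are polynomially bounded (Corollary 4.7). In that same class, improving either exponent is NP-hard (Theorem 6.5). For small radii and long horizons, the duality gap can be of order $\rho^{4/3}HT$ (Theorem 6.4).

These results concern orders of magnitude. We have not optimized the constants, and the bounds improve on $\rho HT/2$ only for small $\rho$.

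The exponent $4/3$ comes from a limit on how fast an independent nature can steer the state. Over $\tau$ stages it changes the law of the state by only $O(\rho\sqrt\tau)$ in total variation, whatever the dynamics. The cost of a risk-neutral optimal policy is therefore affine in the probabilities up to $O(\rho^2\sqrt\tau H)$ per stage. Restarting the policy every $\tau$ stages costs $O(H/\tau)$ per stage, and the two errors balance at $\tau=\rho^{-4/3}$. No mixing assumption is needed.

Several of our tools are standard. We play online gradient ascent [21] against an optimization oracle, as Ben-Tal et al. [1] do for robust problems that are concave in the uncertain data. We use the performance difference identity [5]. Rigter, Lacerda, and Hawes [14] also decouple dependent uncertainty at fixed intervals. To our knowledge, the horizon-uniform guarantees and the matching lower bounds are new.

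Section 2 gives the model and assumptions, section 3 the algorithms, and section 4 their analysis. Section 5 treats extensions. Section 6 proves the lower bounds, and section 7 concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$. The span of a function is its supremum minus its infimum.

## 2. Problem statement

At stage $t\in[T]$ the decision maker holds a state $x_{t-1}$ in a polytope $X_{t-1}\subset\mathbb R^d$, where $X_0=\{x_0\}$. After observing $\xi_t\in\Xi_t=\{\xi_t^j:j\in[n_t]\}$, the decision maker selects $x_t\in X_t$ and pays

$$c_t(x_{t-1},x_t,\xi_t)=\min_{u\ge0}\{\kappa_tu:\ A_tx_t+G_tu=B_tx_{t-1}+\xi_t\}.\tag{2.1}$$

This cost is $+\infty$ if the constraints are infeasible. A deterministic stage has $n_t=1$.

Let $p=(p_1,\dots,p_T)$ list one probability mass function per stage, and let $\mathbb E_p$ denote expectation when the $\xi_t$ are independent with these laws. The risk-neutral cost-to-go functions are $V^p_{T+1}=0$ and

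$$Q_t^p(x,\xi)=\min_{x'\in X_t}\{c_t(x,x',\xi)+V^p_{t+1}(x')\},\qquad V_t^p(x)=\sum_{j\in[n_t]}p_t^jQ_t^p(x,\xi_t^j).\tag{2.2}$$

A policy $\pi$ is a nonanticipative rule with finite cost in every scenario. We write $F(\pi,p)$ for its expected total cost and $v(p)=V_1^p(x_0)=\min_\pi F(\pi,p)$. Given a DUS $\mathcal P_t$ for each stage, let $\mathcal P=\mathcal P_1\times\dots\times\mathcal P_T$. The independent DR-MSP and its dual are

$$\overline v=\min_\pi\max_{p\in\mathcal P}F(\pi,p),\qquad \underline v=\max_{p\in\mathcal P}v(p).\tag{2.3}$$

The first problem asks for a robust policy, and the second for the worst independent process. A policy may use random numbers that nature does not see. This does not change $\overline v$, because $c_t$ is convex and averaging the decisions over those numbers cannot increase the cost.

Let $q_t>0$ be the nominal probabilities, and define $\|a\|_t^2=\sum_j(a^j)^2/q_t^j$. We assume the following throughout.

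**(A.1)** Each $\mathcal P_t$ is closed and convex and contains $q_t$. For some $\rho\in(0,1]$, we have $\|p_t-q_t\|_t\le\rho$ for all $t$ and $p_t\in\mathcal P_t$.

**(A.2)** The cost $c_t$ is never $-\infty$. For every $x\in X_{t-1}$ and $\xi\in\Xi_t$, it is finite for some $x'\in X_t$.

**(A.3)** For every $p\in\mathcal P$ and $t\in[T]$, the span of $Q_t^p$ on $X_{t-1}\times\Xi_t$ is at most $H$, where $H>0$.

The sets of [12] are balls in $\|\cdot\|_t$. The Wasserstein ball of radius $r$ in [2] moves mass at most $r/d_{\min}$, where $d_{\min}$ is the least distance between realizations. It therefore satisfies the bound in (A.1) with $\rho=(r/d_{\min})(2/\min_{t,j}q_t^j)^{1/2}$.

Assumption (A.3) is most useful when $H$ does not grow with $T$. This is so if the cost-to-go functions are uniformly Lipschitz on sets of bounded diameter. In a hydrothermal model it says that a bounded volume of water has bounded value.

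The nested value $v^{\rm nest}$ is defined like $\overline v$, except that $p_t\in\mathcal P_t$ may depend on $\xi_1,\dots,\xi_{t-1}$. We have

$$v(q)\le\underline v\le\overline v\le v^{\rm nest}\le v(q)+\rho HT/2.\tag{2.4}$$

Only the last inequality needs proof, which we give after Lemma 4.2.

## 3. Reweighted SDDP

### 3.1. Risk-neutral subproblems

A *block* $I$ is a set of consecutive stages. Let $Q^p_{t,I}$ and $V^p_{t,I}$ be given by (2.2) on $I$ with zero terminal cost. Write $V_I^p(x)$ for the optimal value of the block from the incoming state $x$.

An *$\eta$-solve* of $(I,x,p)$ returns a deterministic policy for the block, started at $x$. It also returns a routine that reports numbers $\tilde Q_t^j$, $j\in[n_t]$, at each node of the block's scenario tree. At every node, including those of probability zero, we require

$$|\tilde Q_t^j-Q^p_{t,I}(x_{t-1},\xi_t^j)|\le\eta,\qquad c_t(x_{t-1},x_t,\xi_t)+V^p_{t+1,I}(x_t)\le Q^p_{t,I}(x_{t-1},\xi_t)+\eta.\tag{3.1}$$

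By backward induction, a run of ordinary SDDP is a $0$-solve once no scenario yields a violated cut. The numbers $\tilde Q_t^j$ are then the subproblem values of the backward pass.

### 3.2. Reweighting the scenarios

Algorithm 3.1 keeps one probability vector per stage, shared by all nodes of that stage. Every problem it solves is thus interstage independent. After each solve, a single simulated path moves probability toward the costly realizations.

> **Algorithm 3.1** Reweighting on a block.
>
> **Require:** block $I$; incoming state $x$; number of iterations $K$; accuracy $\eta\le H$.
>
> 1. Set $p^1=q$ and $\alpha=\rho/(2H\sqrt K)$.
> 2. **for** $k=1,\dots,K$ **do**
> 3. &emsp;Obtain a policy $\pi^k$ from an $\eta$-solve of $(I,x,p^k)$.
> 4. &emsp;Simulate $\pi^k$ on one path drawn from $p^k$, and record $\hat g_t^{k,j}=\tilde Q_t^j-\sum_iq_t^i\tilde Q_t^i$ for $t\in I$, $j\in[n_t]$.
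> 5. &emsp;For $t\in I$, let $p_t^{k+1}$ maximize $\alpha\langle\hat g_t^k,p_t\rangle-\frac12\|p_t-p_t^k\|_t^2$ over $p_t\in\mathcal P_t$.
> 6. **return** $(\pi^k,p^k)$ for $k$ drawn uniformly from $[K]$.

### 3.3. Restarting the policy

Run on $I=[T]$, Algorithm 3.1 approximately solves the dual problem in (2.3). To obtain a robust policy, we rerun it at regular intervals from the state actually reached.

> **Algorithm 3.2** Policy for the independent DR-MSP.
>
> **Require:** $K\ge\rho^{-2/3}$; $\eta\le\rho^{4/3}H$.
>
> 1. Split $[T]$ into blocks of length $\tau=\lceil\rho^{-4/3}\rceil$, the last possibly shorter.
> 2. **for** each block $I$, in order, **do**
> 3. &emsp;Run Algorithm 3.1 on $I$ from the current state.
> 4. &emsp;Follow the returned policy on the observed realizations until $I$ ends.

## 4. Convergence of the algorithms

Let $h(P,P')=\|\sqrt P-\sqrt{P'}\|_2$ denote the Hellinger distance. For vectors indexed by stages, write $\langle g,p\rangle_I=\sum_{t\in I}\langle g_t,p_t\rangle$. We omit the subscript when $I=[T]$.

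**Lemma 4.1.** *Assume (A.1)–(A.3) and let $p,p'\in\mathcal P$.*

*(i) For every $t$, $\|p_t-p_t'\|_1\le2\rho$ and $h(p_t,p_t')\le2\rho$.*

*(ii) The joint laws $P,P'$ of any $i$ stages under $p,p'$ satisfy $h(P,P')\le2\rho\sqrt i$ and $\|P-P'\|_1\le4\rho\sqrt i$.*

*(iii) For every block $I$ and $t\in I$, the functions $Q^p_{t,I}$ and $V^p_{t,I}$ have span at most $2H$.*

*Proof.* Cauchy–Schwarz gives $\|\cdot\|_1\le\|\cdot\|_t$. The inequality $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$ gives $h(p_t,q_t)\le\rho$. Part (i) follows from the triangle inequality.

The quantity $1-h^2/2=\sum\sqrt{PP'}$ is multiplicative over products, so $h^2$ is subadditive. Also $\|P-P'\|_1\le2h(P,P')$ by Cauchy–Schwarz. This proves (ii).

If $I$ ends at stage $s$, then $Q_t^p$ is the cost-to-go function of the block with terminal cost $V^p_{s+1}$. Hence $Q_t^p-Q_{t,I}^p$ lies between the minimum and the maximum of $V^p_{s+1}$. Both $Q_t^p$ and $V^p_{s+1}$ have span at most $H$, which proves (iii). ∎

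The next lemma bounds the cost of a risk-neutral policy, under every admissible independent process, by one affine function of the probabilities.

**Lemma 4.2.** *Assume (A.1)–(A.3). Let $\pi$ come from an $\eta$-solve of $(I,x,p)$ with $p\in\mathcal P$, and let $g$ be the mean of the vector recorded in step 4 of Algorithm 3.1. For every $p'\in\mathcal P$, the expected cost of $\pi$ on $I$ satisfies*

$$F_I(\pi,p')\le V_I^p(x)+\langle g,p'-p\rangle_I+|I|\left(6\rho^2H\sqrt{|I|-1}+3\eta\right).$$

*Proof.* Along the trajectory of $\pi$, define

$$R_t=c_t(x_{t-1},x_t,\xi_t)+V^p_{t+1,I}(x_t)-Q^p_{t,I}(x_{t-1},\xi_t),\qquad \varphi_t=\sum_j(p_t'^j-p_t^j)\,Q^p_{t,I}(x_{t-1},\xi_t^j).$$

Telescoping gives

$$\sum_{t\in I}c_t=V_I^p(x)+\sum_{t\in I}\left[R_t+Q^p_{t,I}(x_{t-1},\xi_t)-V^p_{t,I}(x_{t-1})\right].$$

Taking conditional expectations stage by stage, we obtain

$$F_I(\pi,p')=V_I^p(x)+\sum_{t\in I}\mathbb E_{p'}[R_t+\varphi_t].\tag{4.1}$$

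By (3.1), $R_t\le\eta$. The entries of $p_t'-p_t$ sum to zero, so Lemma 4.1 gives $|\varphi_t|\le2\rho H$ and

$$|\mathbb E_p\varphi_t-\langle g_t,p_t'-p_t\rangle|\le2\rho\eta\le2\eta.\tag{4.2}$$

If $i$ stages of $I$ precede $t$, then $\varphi_t$ is a function of their realizations. By Lemma 4.1(ii),

$$|\mathbb E_{p'}\varphi_t-\mathbb E_p\varphi_t|\le8\rho^2H\sqrt i.$$

By concavity, the average of $\sqrt i$ over $i=0,\dots,|I|-1$ is at most $\sqrt{(|I|-1)/2}$. Substituting these bounds in (4.1) proves the lemma. ∎

When $I=[T]$ the spans are at most $H$, and (4.1) for an optimal policy gives

$$|v(p')-v(p)|\le\rho HT.\tag{4.3}$$

Identity (4.1) also holds if $p_t'$ depends on the history. With $I=[T]$ and $p=q$ we have $|\varphi_t|\le\rho H/2$, which proves the last inequality in (2.4).

Let $g^k$ denote the conditional mean of $\hat g^k$ given everything that precedes its simulation. We need the standard regret bound for gradient ascent [21].

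**Lemma 4.3.** *Assume (A.1)–(A.3). For each fixed $p'\in\mathcal P$, Algorithm 3.1 satisfies*

$$\mathbb E\,\frac1K\sum_{k\in[K]}\langle g^k,p'-p^k\rangle_I\le\frac{2\rho H|I|}{\sqrt K}.$$

*Proof.* The norm dual to $\|\cdot\|_t$ is given by $\|g\|_{t,*}^2=\sum_jq_t^j(g^j)^2$. Thus $\|\hat g_t^k\|_{t,*}$ is the standard deviation of a vector of span at most $2H+2\eta\le4H$, and it is at most $2H$. Step 5 is a projection in $\|\cdot\|_t$, so

$$\|p_t^{k+1}-p_t'\|_t^2\le\|p_t^k-p_t'\|_t^2-2\alpha\langle\hat g_t^k,p_t'-p_t^k\rangle+4\alpha^2H^2.$$

Summing over $k$ gives $\sum_k\langle\hat g_t^k,p_t'-p_t^k\rangle\le\rho^2/(2\alpha)+2\alpha H^2K=2\rho H\sqrt K$. Now sum over $t$ and take expectations. ∎

**Theorem 4.4.** *Assume (A.1)–(A.3). The randomized policy $\pi$ of Algorithm 3.2 satisfies*

$$\max_{p\in\mathcal P}F(\pi,p)\le\underline v+13\rho^{4/3}HT.$$

*Moreover, $0\le\overline v-\underline v\le13H\min\{\rho^2T^{3/2},\rho^{4/3}T\}$.*

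*Proof.* Put $\varepsilon=\rho^{4/3}H$ and $w_I=\max_{p\in\mathcal P}\min_xV_I^p(x)$, where $x$ ranges over the incoming state set of $I$. Since $\mathcal P$ is a product, a single $p$ attains all these maxima. Under that $p$, every policy pays at least $w_I$ in expectation on block $I$. Hence $\sum_Iw_I\le\underline v$.

Fix $p'\in\mathcal P$, and condition on everything that happens before block $I$, including its incoming state $x$. By independence, the block's realizations still have law $p'$. We have $|I|-1\le\rho^{-4/3}$, $\eta\le\varepsilon$, and $K\ge\rho^{-2/3}$. Lemmas 4.2 and 4.3 therefore bound the block's conditional expected cost by

$$\mathbb E\,\frac1K\sum_kV_I^{p^k}(x)+(6+3+2)\,\varepsilon|I|\le w_I+2H+11\varepsilon|I|,$$

where the inequality uses Lemma 4.1(iii). The term $2H$ is unnecessary in the first block, because $X_0$ is a singleton. There are at most $T/\tau\le\rho^{4/3}T$ other blocks, so summing gives $F(\pi,p')\le\underline v+13\varepsilon T$.

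For the remaining bound, apply Lemmas 4.2 and 4.3 to $I=[T]$ with $\eta=0$, and let $K\to\infty$. This gives $\overline v\le\underline v+6\rho^2HT^{3/2}$. ∎

For the dual problem we can do better, because $v$ is nearly concave on $\mathcal P$.

**Lemma 4.5.** *In the setting of Lemma 4.2, let $I=[T]$ and $\eta\le\rho H$. For every $p'\in\mathcal P$,*

$$v(p')\le v(p)+\langle g,p'-p\rangle+(32\rho^{3/2}H+3\eta)T.$$

*Proof.* Run $\pi$ under $p$, and let $\mathbb E_t$ denote expectation given $\xi_1,\dots,\xi_{t-1}$. The function $W_t=V_t^{p'}-V_t^p$ has span at most $2H$. Put $Z_t=W_t(x_{t-1})$. Then $Z_1=v(p')-v(p)$ and $Z_{T+1}=0$ are deterministic.

Let $x_t^j$ be the state that $\pi$ selects if $\xi_t=\xi_t^j$. By (2.2) and (3.1),

$$Q_t^{p'}(x_{t-1},\xi_t^j)\le Q_t^p(x_{t-1},\xi_t^j)+\eta+W_{t+1}(x_t^j).$$

Average with weights $p_t'$ and subtract $V_t^p(x_{t-1})$ to get

$$Z_t\le\mathbb E_tZ_{t+1}+\varphi_t+\psi_t+\eta,\qquad\psi_t=\sum_j(p_t'^j-p_t^j)W_{t+1}(x_t^j).\tag{4.4}$$

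We first show that $Z_t$ moves little on average. Since $|\varphi_t|\le\rho H$ and $|\psi_t|\le2\rho H$, the drift $\Delta_t=\mathbb E_tZ_{t+1}-Z_t$ is at least $-4\rho H$. Thus $|\Delta_t|\le\Delta_t+8\rho H$. By (4.3), $\sum_t\mathbb E\Delta_t=-Z_1\le\rho HT$, and so $\sum_t\mathbb E|\Delta_t|\le9\rho HT$.

Let $\sigma_t^2=\mathbb E_t(Z_{t+1}-\mathbb E_tZ_{t+1})^2$. Because $|Z_t-\mathbb EZ_t|\le2H$,

$$\operatorname{Var}Z_{t+1}=\mathbb E\sigma_t^2+\operatorname{Var}(Z_t+\Delta_t)\ge\mathbb E\sigma_t^2+\operatorname{Var}Z_t-4H\,\mathbb E|\Delta_t|.$$

Summing gives $\sum_t\mathbb E\sigma_t^2\le36\rho H^2T$, and hence $\sum_t\mathbb E\sigma_t\le6\sqrt\rho HT$.

In the definition of $\psi_t$, subtract $\mathbb E_tZ_{t+1}$ from each $W_{t+1}(x_t^j)$, which leaves $\psi_t$ unchanged. Componentwise,

$$p_t'-p_t=2\sqrt{p_t}\left(\sqrt{p_t'}-\sqrt{p_t}\right)+\left(\sqrt{p_t'}-\sqrt{p_t}\right)^2.$$

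Cauchy–Schwarz and Lemma 4.1(i) now give $|\psi_t|\le4\rho\sigma_t+8\rho^2H$. Therefore $\sum_t\mathbb E|\psi_t|\le32\rho^{3/2}HT$. To finish, take expectations in (4.4), sum over $t$, and use (4.2). ∎

**Theorem 4.6.** *Assume (A.1)–(A.3). Run Algorithm 3.1 on $I=[T]$ with $K\ge1/\rho$ and $\eta\le\rho^{3/2}H$. The returned probabilities $\hat p\in\mathcal P$ satisfy $\mathbb Ev(\hat p)\ge\underline v-37\rho^{3/2}HT$.*

*Proof.* Apply Lemma 4.5 with $p=p^k$ and with $p'$ a maximizer of $v$. Average over $k$ and use Lemma 4.3. The constant is $32+3+2$. ∎

The bounds so far count risk-neutral solves. To bound running time we add one assumption, and we implement the solves by inner approximation, as in [11].

**(A.4)** In the infinity norm, each $X_t$ has diameter at most $D$. Each $Q^p_{t,I}(\cdot,\xi)$ is $M$-Lipschitz, for all blocks $I$ and all $p\in\mathcal P$.

**Corollary 4.7.** *Fix $d$. Assume (A.1)–(A.4) with rational data and given constants, and let each $\mathcal P_t$ be described by linear constraints, possibly with auxiliary variables. The algorithms of Theorems 4.4 and 4.6 can be run in time polynomial in the input size, $1/\rho$, and $MD/H$. With probability at least $3/4$, the latter estimates $\underline v$ within $O(\rho^{3/2}HT)$ and $\overline v$ within $O(\rho^{4/3}HT)$.*

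*Proof.* Cut each $X_{t-1}$ by a cubical grid of mesh $\eta/(2M|I|)$. For fixed $d$, the pieces have polynomially many vertices. Going backward in $t$, evaluate (2.2) at these vertices, using the approximation already built for stage $t+1$. Round the values up to multiples of $\eta/(2|I|)$, and take their lower convex envelope as the approximation of $V^p_{t,I}$. Each evaluation consists of $n_t$ linear programs.

By convexity, each envelope is an upper bound. Every point is a convex combination of the vertices of its piece, so the error grows by at most $\eta/|I|$ per stage. The greedy policy and its subproblem values therefore satisfy (3.1).

Take $K$ to be a perfect square, so that $\alpha$ is rational. Step 5 is a convex quadratic program. Each new state or probability vector is obtained from earlier quantities by an affine map with coefficients of polynomial size, so bit lengths remain polynomial.

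Finally, the solve reports $v(\hat p)$ within $\eta$. Apply Markov's inequality to $\underline v-v(\hat p)\ge0$, and use the gap bound in Theorem 4.4. ∎

## 5. Extensions

### 5.1. Constraints that link the stages

A modeler may want one Wasserstein budget for the whole horizon, or seasonal constraints such as $p_{t+12}=p_t$. Such restrictions keep the stages independent but couple their probabilities. We handle them by pricing the coupling in a preliminary run.

**Theorem 5.1.** *Assume (A.1)–(A.3), and let $\mathcal C\subseteq\mathcal P$ be closed and convex with $q\in\mathcal C$. Given projections onto $\mathcal C$ and the $\mathcal P_t$, a randomized policy $\pi$ that uses $2\lceil\rho^{-2/3}\rceil$ solves per block satisfies*

$$\max_{p\in\mathcal C}F(\pi,p)\le\max_{p\in\mathcal C}v(p)+30\rho^{4/3}HT.$$

*Proof.* Use the blocks and accuracy of Algorithm 3.2, with $K=\lceil\rho^{-2/3}\rceil$ and $\varepsilon=\rho^{4/3}H$. Fix an incoming state $x_I$ for each block. Run Algorithm 3.1 on all blocks together, with step 5 maximizing the sum of its objectives over $\mathcal C$. From this run define

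$$\lambda=\frac1K\sum_k\hat g^k,\qquad\bar g=\frac1K\sum_kg^k,\qquad a_I=\frac1K\sum_k\left[V_I^{p^k}(x_I)-\langle g^k,p^k-q\rangle_I\right].$$

The proof of Lemma 4.3 applies in the norm $(\sum_t\|\cdot\|_t^2)^{1/2}$. Also $\sum_IV_I^p(x_I)\le v(p)+2\varepsilon T$ by Lemma 4.1(iii). Hence, for fixed $p'\in\mathcal C$,

$$\mathbb E\Big[\sum_Ia_I+\langle\lambda,p'-q\rangle\Big]\le\max_{p\in\mathcal C}v(p)+4\varepsilon T.\tag{5.1}$$

By Lemmas 4.1(iii) and 4.2, for every $p\in\mathcal P$ and every incoming state $x$,

$$V_I^p(x)\le a_I+\langle\bar g,p-q\rangle_I+9\varepsilon|I|+2H.\tag{5.2}$$

As before, the term $2H$ is absent in the first block.

Let $\pi$ be Algorithm 3.2 with $\hat g^k-\lambda$ in place of $\hat g^k$ and with $\alpha$ halved. This doubles the bound of Lemma 4.3. Given the preliminary run and the incoming state $x$, the expected cost of block $I$ under $p'$ is thus at most

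$$\max_{p\in\mathcal P}\left\{V_I^p(x)+\langle\lambda,p'-p\rangle_I\right\}+13\varepsilon|I|.$$

By (5.2), this is at most

$$a_I+\langle\lambda,p'-q\rangle_I+\rho\sum_{t\in I}\|\bar g_t-\lambda_t\|_{t,*}+22\varepsilon|I|+2H.$$

The vector $\lambda_t-\bar g_t$ is an average of $K$ martingale differences, so its expected dual norm is at most $2H/\sqrt K$. Summing over blocks and using (5.1) gives the constant $4+2+22+2=30$. ∎

### 5.2. Other orders of play and other stage problems

The question in [2] can also be read as an alternating game. Nature announces one $p_t$ for all nodes of stage $t$, and the decision maker then fixes the decisions at those nodes. By weak duality, the value of this game lies between $\underline v$ and $\overline v$. Under (A.1)–(A.3), all three readings therefore agree within $13\rho^{4/3}HT$.

The guarantees for randomized policies and for $\hat p$ do not use the linear form of (2.1). They hold for other stage problems, including mixed-integer ones, provided that (A.1)–(A.3) hold, the minima in (2.2) are attained, and $\eta$-solves are available.

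## 6. Sharpness of the exponents

### 6.1. Instances with two realizations

In this section every random stage is driven by a sign $\xi_t=\pm1$ with uniform nominal law. For bounded variables and affine functions $L^\pm$, the rule "$y=L^\pm(x)$ if $\xi_t=\pm1$" is equivalent to

$$|y-L^+(x)|/C_0\le1-\xi_t,\qquad|y-L^-(x)|/C_0\le1+\xi_t\tag{6.1}$$

when $C_0$ is large enough. So dynamics and costs that are affine for each sign fit (2.1).

The two right-hand sides are at distance 2 in the infinity norm. Write $\theta_t=\mathbb E\xi_t$. The Wasserstein ball of radius $r\le1$ is then $\{|\theta_t|\le r\}$, and (A.1) holds with $\rho=r$. Our instances consist of *episodes*, and the state returns to zero at the end of each.

**Proposition 6.1.** *Let $r\le1/4$ and let $T$ be a multiple of 3. There is an instance with $H=4$ in which the optimal nested policy and the optimal nominal policy both satisfy $\max_{p\in\mathcal P}F(\pi,p)\ge\overline v+rT/12$.*

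*Proof.* In an episode we choose $y,y'\in[0,1]$, then observe $\xi$, and then observe $\xi'$. We pay

$$y\xi\xi'+y'\xi+(2-y-y')r/2.$$

This fits (6.1) by carrying $y\xi$ as a state, and all spans are at most 4. In the nested model the cost of $(y,y')$ is $r+(y+y')r/2$, so that model selects $(0,0)$ and pays $r$. The nominal model selects $(1,1)$, whose worst independent cost is $r+r^2$. The choice $(1,0)$ has worst independent cost $r/2+r^2\le3r/4$. ∎

### 6.2. A betting problem

Take a simple graph on $[N]$ with a nonempty edge set $E$. Number the edges from 0, and let edge $e$ have endpoints $\ell_e<\ell_e'$. Put $k=\lceil\log_2|E|\rceil$, so that $k\le N$ and $2^k\le N^2$. Let $m\ge4$ be a perfect square with $r\sqrt m\le1$.

An episode has $T_0=k+Nm<2Nm$ stages. The first $k$ signs spell, in binary, an index $e\in\{0,\dots,2^k-1\}$. The other stages form $N$ consecutive *windows* of length $m$. For window $\ell$, define the complex number

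$$z_\ell=\prod_{t\in\text{window }\ell}\mu(\xi_t),\qquad\mu(\xi)=1-\frac1m+\frac{\mathrm i\,\xi}{\sqrt m}.$$

Note that $|\mu(\pm1)|^2=1-1/m+1/m^2<1$. The *prescribed bet* is $b_t=-\operatorname{Im}z_{\ell_e}$ if $e$ is an edge and $t$ lies in window $\ell_e'$. Otherwise $b_t=0$.

Before seeing $\xi_t$, the decision maker selects a bet $y_t\in[-1,1]$ and an *allowance* $f_t\in[f_{t-1},2]$ with $|y_t-b_t|\le f_t$. We start from $y_1=f_1=0$. The episode costs

$$\sum_t\xi_ty_t+f_{T_0},$$

with each increase in the allowance paid when it is made.

The allowance keeps the span bounded, since a decision maker who knows $\theta$ can pay 2 and then bet freely. We will see that it is nearly worthless to one who must infer the sign of $\theta$.

**Lemma 6.2.** *The betting problem has the form (2.1) with $d=7$ and size polynomial in $N$ and $m$. It satisfies (A.1)–(A.4) with $\rho=r$, $H=4$, and $M,D$ polynomial in $N$.*

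*Proof.* The state consists of a point $(s,w)$, a complex register $z$, a memory $a\in[-1,1]$, and the next bet and allowance.

In each of the first $k$ stages, put $\beta=(1+\xi_t)/2$ and move $(s,w)$ to $(2s+\beta,\,4w+4\beta s+\beta)$. After $i$ stages this point is $(e,e^2)$, where $e$ is the integer spelled so far. Its state set is $\operatorname{conv}\{(e,e^2):e=0,\dots,2^i-1\}$. After stage $k$ the point stays fixed.

The affine function $\Gamma_e=w-2es+e^2$ equals $(e-e')^2$ at the vertex with index $e'$. Hence $\Gamma_e\ge0$, and $\Gamma_e+\Gamma_{e'}\ge1$ for $e\ne e'$, on the whole polygon. Given targets $\omega_e\in[-1,1]$, consider the linear constraints

$$\omega\in[-1,1],\qquad|\omega-\omega_e|\le2\Gamma_e\quad\text{for all }e.\tag{6.2}$$

They are always feasible, because the intervals meet pairwise. At vertex $e$ they force $\omega=\omega_e$.

The register $z$ accumulates the product in the current window. Its state set is the convex hull of the points of a grid of mesh $1/(4m)$ that lie in the unit disk. This polygon contains the disk of radius $|\mu(1)|$, so it is invariant.

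At the end of window $\ell$, we set the new memory by (6.2). The target is $\operatorname{Im}z$ for edges with $\ell_e=\ell$, and it is the old memory for all other indices. We also set each prescribed bet by (6.2), with targets $-a$ or $0$. The remaining updates and the cost $\xi_ty_t$ fit (6.1). This represents the problem and proves (A.2).

From any state, the current bet costs between $-1$ and $1$. The later bets of the episode cost at least $-\sum_{t'>t}|\theta_{t'}|$ in expectation, and this is attained after paying at most 2 for the full allowance. Later episodes add a constant. Hence $H=4$.

For (A.4), take a policy from one state and a second state at distance $\delta$. Under the same signs, the two points $(s,w)$ stay within $8^k\delta\le N^6\delta$. So the values of each $\Gamma_e$ differ by at most $3N^8\delta$, while the registers differ by at most $2\delta$. The endpoints of the interval (6.2) thus move by at most the largest change in a target plus $6N^8\delta$.

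From the second state, always choose in (6.2) the feasible point nearest to the first policy's choice. The memory is updated at most $N$ times, so the prescribed bets differ by $O(N^9\delta)$. Buying that much extra allowance, up to the cap of 2, lets us copy all later bets. Therefore $M=O(N^9)$ on every block. Finally, $D\le N^4$. ∎

Let $\operatorname{mc}$ be the size of a maximum cut, and let $\Phi(\theta)=\mathbb E_\theta\sum_t\xi_tb_t$. Define

$$C^*=2^{-k}(2\operatorname{mc}-|E|),\qquad\Lambda=(1-1/m)^{m-1}r^2m^{3/2}\ge r^2m^{3/2}/3,$$

$$\delta_1=3r^2m+kr,\qquad\delta_2=\delta_1+48N^3r^2m^{3/2}.$$

**Lemma 6.3.** *For one episode, $|\overline v/\Lambda-C^*|\le\delta_2$. If $rT_0\le1$, then also $|\underline v/\Lambda-C^*|\le\delta_1$.*

*Proof.* Let $s_\ell\in[-1,1]$ be the average of $\theta_t/r$ over window $\ell$. By independence, $\mathbb E_\theta z_\ell=\prod_t\mu(\theta_t)$. Only terms of odd degree $j$ in $\theta$ contribute to the imaginary part, and they total at most $(r\sqrt m)^j/j!$ in modulus. Thus

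$$\left|\mathbb E_\theta\operatorname{Im}z_\ell-(1-1/m)^{m-1}r\sqrt m\,s_\ell\right|\le(r\sqrt m)^3.\tag{6.3}$$

Given an edge $e$, the prescribed bets cost $-rm\,s_{\ell_e'}\,\mathbb E_\theta\operatorname{Im}z_{\ell_e}$ in expectation. The law of the index is within $kr$ of uniform in the one norm. It follows that

$$\Big|\Phi(\theta)+\Lambda2^{-k}\sum_{e\in E}s_{\ell_e}s_{\ell_e'}\Big|\le\Lambda\delta_1.\tag{6.4}$$

The multilinear function $-\sum_es_{\ell_e}s_{\ell_e'}$ has maximum $2\operatorname{mc}-|E|$ on $[-1,1]^N$. Hence $|\max_\theta\Phi-\Lambda C^*|\le\Lambda\delta_1$. Following the prescribed bets shows that $\overline v\le\max_\theta\Phi$.

For the lower bound, let $\theta$ be $\pm r$ on each window according to a maximum cut, and zero on the first $k$ stages. By (6.4), both $\Phi(\theta)$ and $\Phi(-\theta)$ are at least $\Lambda(C^*-\delta_1)$. The worst-case cost of any policy is at least its mean cost when a fair coin selects $\theta$ or $-\theta$.

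Let $P_\pm$ be the probabilities of the history before stage $t$ in these two cases. Under the mixture, the conditional mean of $\xi_t$ is $\nu_t=\theta_t(P_+-P_-)/(P_++P_-)$. Summing over histories and using Lemma 4.1(ii),

$$\mathbb E\nu_t^2\le\frac{r^2}2\sum\frac{(P_+-P_-)^2}{P_++P_-}\le r^2h(P_+,P_-)^2\le4r^4T_0.$$

So $S=\sum_t|\nu_t|$ satisfies $\mathbb ES^2\le4r^4T_0^3$. The bets are chosen before $\xi_t$ is seen, and $|y_t-b_t|\le f_{T_0}\le2$. Therefore

$$\mathbb E\Big[\sum_t\xi_t(y_t-b_t)+f_{T_0}\Big]\ge\mathbb E[f_{T_0}(1-S)]\ge-2\,\mathbb E(S-1)^+\ge-\tfrac12\mathbb ES^2\ge-2r^4T_0^3.\tag{6.5}$$

Since $2r^4T_0^3\le16N^3r^4m^3\le\Lambda(\delta_2-\delta_1)$, every policy has mean cost at least $\Lambda(C^*-\delta_2)$ under the mixture.

For a single known $\theta$, the first inequality in (6.5) holds with $S=\sum_t|\theta_t|$. If $rT_0\le1$, then $S\le1$ and the prescribed bets are optimal. In that case $\underline v=\max_\theta\Phi$. ∎

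### 6.3. The duality gap

Both regimes of the gap bound in Theorem 4.4 are attained.

**Theorem 6.4.** *There are constants $c,r_0>0$ with the following property. For all $r\le r_0$ and $T\ge400/r$, some instance with $d=7$, $H=4$, $n_t\le2$, and Wasserstein radius $r=\rho$ has*

$$\overline v-\underline v\ge c\min\{r^2T^{3/2},\,r^{4/3}T\}.$$

*Proof.* Use the graph with one edge, so that $N=2$, $k=0$, and $C^*=1$. Let $m$ be the largest perfect square not exceeding $m_0=\min\{T/2,\,r^{-4/3}/100\}$. For small $r_0$ we have $m\ge m_0/4$ and $rm\ge48$. Also $\delta_2\le387r^2m^{3/2}\le1/2$. The mixture in Lemma 6.3 thus forces cost at least $\Lambda/2$ in an episode.

Now let $\theta$ be known, and let $S$ be the sum of $|\theta_t|$ over the second window. If $S>2$, buying the full allowance and betting against $\theta$ has negative expected cost. If $S\le2$, then by (6.3) the prescribed bets cost at most $4r\sqrt m$. Since $rm\ge48$, the cost is at most $\Lambda/4$ in both cases.

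Concatenate $\lfloor T/(2m)\rfloor\ge T/(4m)$ episodes, and pad with costless stages. With an independent coin for each episode, both bounds add. The gap is at least $T\Lambda/(16m)\ge r^2T\sqrt{m_0}/96$. ∎

### 6.4. Computational hardness

**Theorem 6.5.** *Fix $C,\gamma>0$. Consider instances satisfying (A.1)–(A.4) with $d\le8$, $H=4$, $n_t\le2$, and Wasserstein radius $r=\rho$, in which $1/r$, $M$, and $D$ are polynomially bounded in $T$. Each of the following tasks is NP-hard:*

*(i) estimating $\overline v$ within $Cr^{4/3+\gamma}HT$;*

*(ii) finding the first-stage decision of a policy whose worst-case cost is at most $\overline v+Cr^{4/3+\gamma}HT$;*

*(iii) estimating $\underline v$ within $Cr^{3/2+\gamma}HT$.*

*A randomized polynomial-time algorithm for any of them would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Computing $\operatorname{mc}$ for a simple graph is NP-hard [3]. Distinct possible values of $C^*$ differ by at least $2/N^2$. We use one episode and an integer parameter $u\ge3N$.

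(i) Set $m=u^4$ and $r=1/(20N^3u^3)$, so that $r^2m^{3/2}=1/(400N^6)$. Then

$$\Lambda\ge\frac1{1200N^6},\qquad\delta_2\le\frac{49}{400N^3}+\frac1{20N^5}\le\frac1{12N^2}.$$

Since $T\le2Nm$, the permitted error is at most $8CNu^{-3\gamma}$. This is below $\Lambda/(12N^2)$ for some $u$ polynomial in $N$. By Lemma 6.3, the estimate then determines $C^*$.

(ii) Keep these parameters, and let $\bar C$ lie midway between two consecutive possible values of $C^*$. Add a deterministic first stage that selects an eighth state variable $\zeta\in[0,1]$ at cost $-\zeta\Lambda\bar C$. Start the register from $\zeta$ instead of 1 in each window. This multiplies every prescribed bet by $\zeta$. We still have $T\le2Nm$, and the proofs of Lemmas 6.2 and 6.3 apply as before.

They show that a policy with mean first decision $\bar\zeta$ has worst-case cost at least $\Lambda[\bar\zeta(C^*-\bar C)-\delta_2]$. They also show that $\overline v\le\Lambda[\min\{0,C^*-\bar C\}+\delta_2]$. A policy within the permitted error therefore satisfies

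$$\bar\zeta(C^*-\bar C)\le\min\{0,C^*-\bar C\}+\frac1{4N^2}.$$

We have $|C^*-\bar C|\ge1/N^2$. So $\bar\zeta\le1/4$ if $C^*>\bar C$, and $\bar\zeta\ge3/4$ otherwise. The first decision distinguishes the two cases. For a randomized policy, repeated sampling does so with high probability.

(iii) Set $m=u^2$ and $r=1/(2Nm)$. Then $rT_0\le1$, $\delta_1\le1/m\le1/(9N^2)$, and $\Lambda\ge r^{1/2}(2N)^{-3/2}/3$. The permitted error is at most $4Cr^{1/2+\gamma}\le12C(2N)^{3/2}r^\gamma\Lambda$. This is below $\Lambda/(9N^2)$ for some $u$ polynomial in $N$. Lemma 6.3 again determines $C^*$. ∎

## 7. Conclusions

For finite supports, convex uncertainty sets of small radius $\rho$, and cost-to-go functions of bounded span, the independent DR-MSP can be solved beyond first order, uniformly in the horizon, with risk-neutral solves and projections. Reweighting finds the worst independent process with error of order $\rho^{3/2}$ per stage. Reweighting with restarts yields a robust policy with error of order $\rho^{4/3}$ per stage, whereas the nested policy can lose order $\rho$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method improves either exponent, even with eight state variables.

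Two questions remain open. Our hard instances depend on the radius, so a fixed periodic model may admit better exponents. We have also not tested the algorithms numerically, and it would be useful to compare their out-of-sample performance with that of nested policies at the radii used in practice.
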